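\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{{\bm\sigma}}
\newcommand{\opt}{{\bm o}}
\newcommand{\ante}{^{\rm ante}}
\newcommand{\post}{^{\rm post}}
\newcommand{\SUM}{{\sf SUM}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1)} #2\par\smallskip}

\begin{document}

\title{On the Limits of Robustness of the Price of Anarchy\\ in Generalized Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Bil\`o states that, in generalized weighted congestion games, approximate pure Nash equilibria and approximate coarse correlated equilibria have the same worst-case price of anarchy when the social cost is a sum or a maximum of expected costs. It leaves open the traditional egalitarian objective, the expected maximum cost. We extend the theorem to every function of the expected costs. For the expectation of a monotone homogeneous function of the realized costs, we show that it holds if and only if the function is concave, so the open case has a negative answer. For that case we give a new primal-dual formulation, which yields the exact coarse correlated price of anarchy under a mild regularity condition. We then determine the order of the price of anarchy for the expected maximum cost, with $n$ players and polynomial latencies of degree $d$, for all four standard solution concepts: it is $\Theta(n^{d/(d+1)})$ for pure and mixed equilibria, $\Theta(n^{2d/(2d+1)})$ for correlated equilibria and $\Theta(n)$ for coarse correlated equilibria. For exact equilibria of unweighted affine games, the last value lies between $n$ and $n+3/2$.
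\end{abstract}

\section{Introduction}

A bound on the price of anarchy is called robust when it holds not only for pure Nash equilibria, but also for mixed, correlated and coarse correlated ones. Robustness matters because pure equilibria may fail to exist or be hard to reach, whereas no-regret learning always approaches the set of coarse correlated equilibria. For the sum of the players' costs, Roughgarden \cite{R15} proved that the worst-case pure price of anarchy of congestion games is robust, and Bhawalkar, Gairing and Roughgarden \cite{BGR10} did the same for weighted games.

Bil\`o \cite{B14} extended this equality to approximate equilibria, to arbitrary positive latencies, to players who perceive a linear combination of everybody's costs, and to two families of social functions. One of these is egalitarian, but it evaluates a random outcome by a \emph{maximum of expectations}. The objective with which the price of anarchy was introduced \cite{KP99} is instead the \emph{expectation of a maximum}. In \cite{B14} this objective is posed as an open problem, with the remark that the primal-dual method does not seem to apply to it naturally.

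\subsection{Our Contribution and Significance}

A function $\Phi$ of the cost vector $\bm c$ defines an \emph{ex-ante} social function $\Phi(\E[\bm c])$ and an \emph{ex-post} one $\E[\Phi(\bm c)]$. Our main result (Theorem~\ref{main}) improves the theorem of \cite{B14} in three ways.
\begin{enumerate}
\item The pure and the coarse correlated worst cases coincide for every ex-ante social function, and for every ex-post one with $\Phi$ concave.
\item Among monotone homogeneous functions $\Phi$, concavity is also necessary in the ex-post case. In particular, the equality fails for the expected maximum.
\item The coarse correlated price of anarchy for the expected maximum can nevertheless be determined by a primal-dual formulation. Its value is an upper bound in every class of games. It is exact whenever some game in the class has a strict equilibrium.
\end{enumerate}
We then measure how badly robustness fails. For polynomial latencies of degree at most $d$, Theorem~\ref{poly} gives the following worst-case prices of anarchy for the expected maximum cost.
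\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & pure & mixed & correlated & coarse correlated\\\hline
$d=1$ & $\Theta(n^{1/2})$ & $\Theta(n^{1/2})$ & $\Theta(n^{2/3})$ & $\Theta(n)$\\
any $d$ & $\Theta(n^{d/(d+1)})$ & $\Theta(n^{d/(d+1)})$ & $\Theta(n^{2d/(2d+1)})$ & $\Theta(n)$
\end{tabular}
\end{center}
The upper bounds hold for arbitrary weights and approximate equilibria, and the lower bounds for unit weights and exact equilibria. The first column goes back to \cite{CK05}, as explained below; to our knowledge the other three are new. Thus independent randomization loses only a constant factor, while each of the two forms of correlation loses a further power of $n$. For unweighted affine games, an explicit dual solution locates the coarse correlated value in $[n,n+3/2]$ (Theorem~\ref{affine}).

\subsection{Related Work}

The primal-dual method for congestion games is due to Bil\`o \cite{B12}, and \cite{B14} is the work closest to ours. Nadav and Roughgarden \cite{NR10} use duality to describe the coarse correlated equilibria of a given game, with multipliers for deviations other than those to the optimum. We also need such deviations, but our programs describe a whole class of games. Among later works, Thang \cite{T17} derives robust bounds from configuration linear programs. Chandan, Paccagnan and Marden \cite{CPM19} give a tractable linear program for the exact and robust price of anarchy of a generalization of unweighted congestion games. Their social cost is a sum over the resources, which excludes the maximum.

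For the maximum cost, Christodoulou and Koutsoupias \cite{CK05} prove that the pure price of anarchy of unweighted affine games is $\Theta(\sqrt n)$, and they give the lower bound $\Omega(n^{d/(d+1)})$ for degree $d$. On parallel links, randomization is known to increase the expected makespan: see Koutsoupias and Papadimitriou \cite{KP99} for mixed equilibria, and Blum et al.\ \cite{BHLR08} for an $\Omega(\sqrt n)$ bound for no-regret play. These examples do not exceed the order of the pure price of anarchy of general affine games, so they do not answer the question of \cite{B14}. Bradonji\'c et al.\ \cite{BEMR14} compare the worst correlated and the worst Nash equilibrium of the same game, whereas we compare worst cases over a class. Two of our examples use the known fact that coarse correlated equilibria may be supported on dominated strategies; see Piliouras et al.\ \cite{PGLM26} for a recent discussion.

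\subsection{Paper Organization}

Section~\ref{sec-def} fixes the model. Section~\ref{sec-main} proves the main theorem, and Section~\ref{sec-poly} treats polynomial latencies. Section~\ref{sec-end} lists what remains open.

\section{Definitions, Notation and Preliminaries}\label{sec-def}

A \emph{weighted congestion game} has players $[n]=\{1,\dots,n\}$, $n\ge2$, with weights $w_i>0$, and a finite set $E$ of resources with latency functions $\ell_e:\R_{>0}\to\R_{>0}$. Each player has a non-empty set of strategies, which are non-empty subsets of $E$. In a profile $\s$, resource $e$ has the set of users $P_e(\s)=\{i:e\in\sigma_i\}$ and the congestion $n_e(\s)=w(P_e(\s))$, where $w(P)=\sum_{i\in P}w_i$. The \emph{individual cost} of player $i$ is $c_i(\s)=w_i\sum_{e\in\sigma_i}\ell_e(n_e(\s))$, and $\bm c(\s)$ is the vector of these costs. In the \emph{generalized} game defined by $\alpha\in\R^{n\times n}$, player $i$ minimizes her \emph{perceived cost} $\widehat c_i=\sum_j\alpha_{ij}c_j$. Ordinary games correspond to the identity matrix $\alpha={\rm Id}$.

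Throughout, $\F$ is any non-empty set of latency functions closed under multiplication by positive scalars. We write $\C_{\bm w}(\F,\alpha)$ for the class of all games with weights $\bm w$, matrix $\alpha$ and latencies in $\F$.

\begin{definition}
Let $\epsilon\ge0$. A distribution $\bm p$ over profiles is an \textbf{$\epsilon$-coarse correlated equilibrium} if, for every player $i$ and every strategy $x$ of hers,
\begin{equation}\label{cce}
\E_{\s\sim\bm p}[\widehat c_i(\s)]\le(1+\epsilon)\,\E_{\s\sim\bm p}[\widehat c_i(\s_{-i},x)].
\end{equation}
It is an \textbf{$\epsilon$-correlated equilibrium} if (\ref{cce}) holds conditionally on each value of $\sigma_i$ of positive probability. An $\epsilon$-correlated equilibrium is an \textbf{$\epsilon$-mixed equilibrium} if it is a product distribution, and an \textbf{$\epsilon$-pure equilibrium} if it is a single profile.
\end{definition}

\begin{definition}
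A function $\Phi:\R_{>0}^n\to\R_{>0}$ defines the \textbf{ex-ante} and the \textbf{ex-post} social functions
\[
\Phi\ante(\bm p)=\Phi\big(\E_{\s\sim\bm p}[\bm c(\s)]\big),\qquad
\Phi\post(\bm p)=\E_{\s\sim\bm p}\big[\Phi(\bm c(\s))\big].
\]
A \textbf{social optimum} is a profile $\opt$ minimizing $\Phi(\bm c(\opt))$.
\end{definition}

For a non-null matrix $\beta\in\R_{\ge0}^{m\times n}$, let $\Phi_\beta(\bm z)=\max_{h\in[m]}\sum_j\beta_{hj}z_j$. The social functions of \cite{B14} are $\Phi_\beta\ante$ with $m=1$ (utilitarian) and with $m=n$ (egalitarian). The one left open there is $\Phi_\beta\post$ with $m=n$. We write ${\sf EMAX}=\Phi_{\rm Id}\post$ for the expected maximum cost.

For ${\sf SF}\in\{\Phi\ante,\Phi\post\}$ and a class $\C$, let ${\sf PPoA}_\epsilon({\sf SF},\C)$ be the supremum of ${\sf SF}(\bm p)/\Phi(\bm c(\opt))$ over all games in $\C$ and all their $\epsilon$-pure equilibria $\bm p$ (zero if there are none). The quantities ${\sf MPoA}_\epsilon$, ${\sf CPoA}_\epsilon$ and ${\sf CCPoA}_\epsilon$ are defined in the same way for mixed, correlated and coarse correlated equilibria.

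Multiplicative approximation needs care when perceived costs can be negative. Call an $\epsilon$-coarse correlated equilibrium \emph{proper} if $\epsilon\,\E[\widehat c_i]\ge0$ for all $i$, and let ${\sf CCPoA}^+_\epsilon$ be the worst case over the proper ones. All pure, mixed and correlated $\epsilon$-equilibria are proper, as one sees by taking for $x$ the recommended strategy. Moreover, ${\sf CCPoA}^+_\epsilon={\sf CCPoA}_\epsilon$ whenever $\epsilon=0$ or perceived costs are non-negative.\footnote{In the remaining cases some such proviso is necessary, in \cite{B14} as well. For $\alpha=-{\rm Id}$ and $\epsilon=1/3$ no game has an $\epsilon$-pure equilibrium. Yet two unit-weight players who are sent together to a uniformly random one of two links with latency $x$ satisfy (\ref{cce}).}

We now express all costs resource by resource. For $f\in\F$ and $P,P'\subseteq[n]$, let
\begin{gather*}
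A_i^f(P)=\sum_{j\in P}\alpha_{ij}w_jf(w(P)),\qquad B_h^f(P)=\sum_{j\in P}\beta_{hj}w_jf(w(P)),\\
R_i^f(P,P')=A_i^f(P)-(1+\epsilon)\,A_i^f\big((P\setminus\{i\})\cup(P'\cap\{i\})\big).
\end{gather*}
These quantities are linear in $f$. For any two profiles $\s$ and $\bm\tau$, we have $\sum_j\beta_{hj}c_j(\s)=\sum_eB_h^{\ell_e}(P_e(\s))$ and\footnote{We use (\ref{dev}) in place of Equation (1) of \cite{B14}, which omits some terms when $\epsilon>0$ or $\alpha$ is not diagonal. No proof below relies on \cite{B14}.}
\begin{equation}\label{dev}
\widehat c_i(\s)-(1+\epsilon)\,\widehat c_i(\s_{-i},\tau_i)=\sum_{e\in E}R_i^{\ell_e}\big(P_e(\s),P_e(\bm\tau)\big).
\end{equation}

Finally, a class is \emph{$\epsilon$-regular} if one of its games has a distribution satisfying all the inequalities (\ref{cce}) strictly. The next lemma shows that this covers, for instance, polynomial latencies and fair cost sharing, with selfish or altruistic players.

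\begin{lemma}\label{regular}
Let $\alpha$ be non-negative with positive diagonal. If $\epsilon>0$, or if $\F$ contains a strictly monotone function $f$, then $\C_{\bm w}(\F,\alpha)$ is $\epsilon$-regular.
\end{lemma}
\begin{proof}
If $\epsilon>0$, take a game with a single resource. Otherwise, take $n$ resources with latency $f$ and let the strategies be the singletons. If $f$ is increasing, match the players to the resources uniformly at random. If $f$ is decreasing, send all players to the same uniformly random resource. In both cases every player always pays her least possible individual cost. A fixed deviation therefore lowers nobody's cost, and it raises the cost of the deviator with positive probability.
\end{proof}

\section{The Main Result}\label{sec-main}

The program ${\sf DP}(\bm q)$ in part (c) below is defined in Step 3. It has $n(m+1)+m$ variables and linear constraints, and its parameter $\bm q$ ranges over the set $\Delta_m$ of distributions on $[m]$. We use the name of a program also for its value.

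\begin{theorem}\label{main}
Fix $\epsilon\ge0$ and $\Phi:\R_{>0}^n\to\R_{>0}$.
\begin{enumerate}
\item[(a)] For every class $\C=\C_{\bm w}(\F,\alpha)$, it holds that ${\sf PPoA}_\epsilon(\Phi\ante,\C)={\sf CCPoA}^+_\epsilon(\Phi\ante,\C)$. If $\Phi$ is concave, the same holds for $\Phi\post$.
\item[(b)] If $\Phi$ is non-decreasing and positively homogeneous of degree one, but not concave, then there is a class $\C=\C_{\bm w}(\F,{\rm Id})$ with ${\sf PPoA}_\epsilon(\Phi\post,\C)<{\sf CCPoA}^+_\epsilon(\Phi\post,\C)$.
\item[(c)] For every class $\C=\C_{\bm w}(\F,\alpha)$ and every non-null $\beta\in\R_{\ge0}^{m\times n}$,
\[
{\sf CCPoA}_\epsilon(\Phi_\beta\post,\C)\le\sup_{\bm q\in\Delta_m}{\sf DP}(\bm q),
\]
with equality if $\C$ is $\epsilon$-regular.
\end{enumerate}
\end{theorem}

The function $\Phi_\beta$ is convex, so it is concave only when it is linear. Hence the equality of \cite{B14} extends to $\Phi_\beta\post$ in all classes exactly when one row of $\beta$ dominates the others. The proof of the theorem has five steps.

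\step{1}{Turning a coarse correlated equilibrium into a pure one.}

The following construction is a primal counterpart of the averaging of dual constraints in the Extension Lemma of \cite{B14}. It preserves the whole cost vector, which is why no assumption on $\Phi$ is needed.

\begin{lemma}\label{purify}
Let $\bm p$ be a proper $\epsilon$-coarse correlated equilibrium and $\opt$ a profile of a game in $\C$. Some game in $\C$ has an $\epsilon$-pure equilibrium with cost vector $\E_{\s\sim\bm p}[\bm c(\s)]$ and a profile with cost vector $\bm c(\opt)$.
\end{lemma}
\begin{proof}
For each $e\in E$ and each $\s$ in the support of $\bm p$, create a resource $(e,\s)$ with latency $p_\s\ell_e$. Give player $i$ the strategies $s_i=\{(e,\s):e\in\sigma_i\}$ and $t_i=\{(e,\s):e\in o_i\}$. The profiles $\bm s$ and $\bm t$ have the required cost vectors. The perceived cost of $i$ is $\E[\widehat c_i(\s)]$ in $\bm s$ and $\E[\widehat c_i(\s_{-i},o_i)]$ in $(\bm s_{-i},t_i)$. So the equilibrium condition of $\bm s$ holds for $x=t_i$ by (\ref{cce}), and for $x=s_i$ because $\bm p$ is proper.
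\end{proof}

The lemma gives $\Phi\ante(\bm p)/\Phi(\bm c(\opt))\le{\sf PPoA}_\epsilon(\Phi\ante,\C)$. If $\Phi$ is concave, then $\Phi\post(\bm p)\le\Phi\ante(\bm p)$ by Jensen's inequality, and the two social functions agree on single profiles. The reverse inequalities hold because pure equilibria are proper. This proves part (a).

\step{2}{Necessity of concavity.}

Let $\Phi$ be as in part (b). A homogeneous superadditive function is concave, so there are $\bm u,\bm v\in\R^n_{>0}$ with
\[
\kappa:=\frac{\Phi(\bm u)+\Phi(\bm v)}{\Phi(\bm u+\bm v)}>1.
\]
Set $\bm w=\bm u+\bm v$. Let $f(x)=2$ for $x<w([n])$ and $f(x)=1$ otherwise, and let $\F$ consist of the positive multiples of $f$. Part (b) follows from the next lemma.

\begin{lemma}
For $\C=\C_{\bm w}(\F,{\rm Id})$, we have ${\sf PPoA}_\epsilon(\Phi\post,\C)\le2+2\epsilon$ and ${\sf CCPoA}^+_\epsilon(\Phi\post,\C)\ge1+(1+2\epsilon)\kappa$.
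\end{lemma}
\begin{proof}
Two values of a function in $\F$ differ by a factor of at most $2$. So an $\epsilon$-pure equilibrium satisfies $c_i(\s)\le(1+\epsilon)c_i(\s_{-i},o_i)\le2(1+\epsilon)c_i(\opt)$ for all $i$. Monotonicity and homogeneity give the first bound.

For the second, fix an integer $M\ge2$ and a small $\delta>0$, and put $\eta=(1+\epsilon)(2-1/M)-1>0$. All strategies are singletons. There are $M$ common resources with latency $f$. Each player $i$ also has two private resources, scaled so that she pays $\eta u_i/\delta$ on the first and $\eta v_i/\delta$ on the second.

With probability $1-2\delta$, all players use the same uniformly random common resource. With probability $\delta$ they all use their first private resource, and with probability $\delta$ their second. Player $i$ pays $(1-2\delta+\eta)w_i\le(1+\epsilon)(2-1/M)w_i$ in expectation. A fixed common resource would cost her at least $(2-1/M)w_i$, and so would a private one when $\delta$ is small. We thus have an $\epsilon$-coarse correlated equilibrium. Its social value is $(1-2\delta+\eta\kappa)\Phi(\bm w)$, while the optimum is at most $\Phi(\bm w)$. Let $\delta\to0$ and then $M\to\infty$.
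\end{proof}

\step{3}{Definition of a primal-dual formulation for $\Phi_\beta\post$.}

In \cite{B14}, a resource is described by its users in the equilibrium and in the optimum. We record instead the distribution of its equilibrium users, conditionally on which row of $\beta$ attains the maximum. The parameter $q_h$ stands for the probability that this row is $h$.

A \emph{type} is a tuple $\theta=(f,Q,\pi_1,\dots,\pi_m)$, where $f\in\F$, $Q\subseteq[n]$ and each $\pi_h$ is a distribution on the subsets of $[n]$. Let $\pi_0$ be the point mass on $Q$. Given $\bm q\in\Delta_m$, put $\pi=\sum_{h\in[m]}q_h\pi_h$ and
\[
g(\theta)=\sum_{h\in[m]}q_h\sum_P\pi_h(P)B_h^f(P),\quad
r_{ih}(\theta)=\sum_{P,P'}\pi(P)\pi_h(P')R_i^f(P,P'),\quad
b_h(\theta)=B_h^f(Q).
\]
The primal program ${\sf PP}(\bm q)$ ranges over the finitely supported non-negative vectors $\bm v=(v_\theta)$:
\[
\begin{array}{lll}
\text{maximize}&\sum_\theta v_\theta\,g(\theta)\\[2pt]
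\text{subject to}&\sum_\theta v_\theta\,r_{ih}(\theta)\le0,&\forall i\in[n],\ h\in\{0,\dots,m\},\\[2pt]
&\sum_\theta v_\theta\,b_h(\theta)\le1,&\forall h\in[m].
\end{array}
\]
Its dual ${\sf DP}(\bm q)$ ranges over $y_{ih}\ge0$ and $\gamma_h\ge0$:
\[
\begin{array}{ll}
\text{minimize}&\sum_{h=1}^m\gamma_h\\[2pt]
\text{subject to}&\sum_{i=1}^n\sum_{h=0}^my_{ih}\,r_{ih}(\theta)+\sum_{h=1}^m\gamma_h\,b_h(\theta)\ge g(\theta),\qquad\forall\theta.
\end{array}
\]
The two values are understood as a supremum and an infimum, with $\inf\emptyset=\infty$.

\begin{lemma}\label{duality}
For every $\bm q$, ${\sf PP}(\bm q)\le{\sf DP}(\bm q)$. If $\C$ is $\epsilon$-regular, then some $\bm v^\circ$ satisfies all the displayed primal constraints strictly, and ${\sf PP}(\bm q)={\sf DP}(\bm q)$.
\end{lemma}
\begin{proof}
For the inequality, multiply the dual constraints by $v_\theta$ and add them.

Now take a game and a distribution witnessing regularity, and any profile $\opt$ of that game. Give resource $e$ the type with $f=\ell_e$, $Q=P_e(\opt)$, and $\pi_1=\dots=\pi_m$ equal to the law of $P_e(\s)$. By (\ref{dev}), the sum of $r_{ih}$ over the resources is an average of differences between the two sides of (\ref{cce}), so it is negative. Let $v^\circ_\theta$ be the number of resources of type $\theta$, multiplied by a positive constant small enough to make the last $m$ constraints strict.

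The rest is the usual separation argument under Slater's condition. We may assume that $V={\sf PP}(\bm q)$ is finite. Let $K$ be the set of triples $(t,\bm a,\bm a')$ such that, for some finitely supported $\bm v\ge0$,
\[
t\le\sum_\theta v_\theta g(\theta),\qquad a_{ih}\ge\sum_\theta v_\theta r_{ih}(\theta)\ \ \forall i,h,\qquad a'_h\ge\sum_\theta v_\theta b_h(\theta)-1\ \ \forall h.
\]
This is a finite-dimensional convex set, and $(V,\bm0,\bm0)$ is not in its interior. So there is a non-zero $(\lambda,\bm y,\bm\gamma)$ with $\lambda t-\bm y\cdot\bm a-\bm\gamma\cdot\bm a'\le\lambda V$ on $K$. Its entries are non-negative, because $K$ is closed under decreasing $t$ and increasing $\bm a,\bm a'$. The vector $\bm v^\circ$ rules out $\lambda=0$, so we may take $\lambda=1$. Then, for all finitely supported $\bm v\ge0$,
\[
\sum_\theta v_\theta\Big(g(\theta)-\sum_{i,h}y_{ih}r_{ih}(\theta)-\sum_h\gamma_hb_h(\theta)\Big)+\sum_h\gamma_h\le V.
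\]
Hence $(\bm y,\bm\gamma)$ is dual feasible and has value at most $V$.
\end{proof}

\step{4}{From equilibria to primal solutions.}

\begin{lemma}\label{upper}
${\sf CCPoA}_\epsilon(\Phi_\beta\post,\C)\le\sup_{\bm q}{\sf PP}(\bm q)$.
\end{lemma}
\begin{proof}
Take a game in $\C$, an $\epsilon$-coarse correlated equilibrium $\bm p$ and an optimum $\opt$. Scale the latencies so that $\Phi_\beta(\bm c(\opt))=1$. Label each profile $\s$ with one row attaining the maximum in $\Phi_\beta(\bm c(\s))$. Let $q_h$ be the probability of label $h$, and let $\bm p^h$ be $\bm p$ conditioned on that label. If $h=0$ or $q_h=0$, let $\bm p^h$ be the point mass on $\opt$.

Give resource $e$ the type with $f=\ell_e$, $Q=P_e(\opt)$, and $\pi_h$ equal to the law of $P_e$ under $\bm p^h$. Then $\pi$ is the law of $P_e$ under $\bm p$. Let $v_\theta$ count the resources of type $\theta$. The objective value is $\Phi_\beta\post(\bm p)$, and the last $m$ constraints hold by the scaling. Finally, for independent $\s\sim\bm p$ and $\bm\tau\sim\bm p^h$, (\ref{dev}) and (\ref{cce}) give
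\[
\sum_\theta v_\theta r_{ih}(\theta)=\E\big[\widehat c_i(\s)-(1+\epsilon)\widehat c_i(\s_{-i},\tau_i)\big]\le0.\qedhere
\]
\end{proof}

\step{5}{From primal solutions to equilibria.}

The primal program controls only $m+1$ randomized deviations per player, while an equilibrium must resist every strategy of the game. We close this gap by making all strategies with the same label equally good as deviations. The resources are arranged in cycles, a device also used in the pure lower bounds of \cite{R15,CPM19}.

\begin{lemma}\label{lower}
If $\C$ is $\epsilon$-regular, then ${\sf CCPoA}_\epsilon(\Phi_\beta\post,\C)\ge{\sf PP}(\bm q)$ for every $\bm q$.
\end{lemma}
\begin{proof}
Take a feasible $\bm v$ and replace it by $(1-\delta)\bm v+\delta\bm v^\circ$, with $\bm v^\circ$ as constructed in Lemma~\ref{duality}. All constraints are now strict. By continuity, we can then replace the distributions $\pi_h$ of the finitely many types in use by rational distributions with the same supports, keeping feasibility. The two changes lose arbitrarily little in the objective.

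Let $M$ be a common denominator of these probabilities. For each type $\theta$ in use and each $h\in\{0,\dots,m\}$, choose a map $\varphi_{\theta,h}:\mathbb Z_M\to2^{[n]}$ that sends the uniform distribution to $\pi_h$. Create resources $(\theta,u)$, $u\in\mathbb Z_M$, with latency $v_\theta f/M$. For $h\in\{0,\dots,m\}$ and $s\in\mathbb Z_M$, define a profile $\s^{h,s}$ by
\[
\sigma_i^{h,s}=\{(\theta,u):i\in\varphi_{\theta,h}(u+s)\}.
\]
The strategies of player $i$ are exactly the sets $\sigma_i^{h,s}$. They are non-empty because the types of $\bm v^\circ$, which come from an actual game, are in use.

Let $\bm p$ be the law of $\s^{h,s}$ when $h\sim\bm q$ and $s$ is uniform and independent of $h$. Under $\bm p$, the set of users of each fixed resource $(\theta,u)$ has law $\pi$. By (\ref{dev}), for every strategy $x=\sigma_i^{h',s'}$,
\[
\E\big[\widehat c_i(\s)-(1+\epsilon)\widehat c_i(\s_{-i},x)\big]
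=\sum_\theta\frac{v_\theta}{M}\sum_{u\in\mathbb Z_M}\sum_P\pi(P)R_i^f\big(P,\varphi_{\theta,h'}(u+s')\big)
=\sum_\theta v_\theta r_{ih'}(\theta)\le0.
\]
So $\bm p$ is an $\epsilon$-coarse correlated equilibrium. Bounding the maximum at $\s^{h,s}$ from below by row $h$ gives $\Phi_\beta\post(\bm p)\ge\sum_\theta v_\theta g(\theta)$. The profile $\s^{0,0}$ has social value $\max_h\sum_\theta v_\theta b_h(\theta)\le1$.
\end{proof}

Lemmas \ref{duality}, \ref{upper} and \ref{lower} give part (c) and complete the proof of Theorem~\ref{main}.\qed

\section{Polynomial Latency Functions}\label{sec-poly}

In this section $\alpha={\rm Id}$ and the social function is ${\sf EMAX}$. Let $\C_{\bm w}^d$ be the class of games with weights $\bm w$ whose latencies are non-zero polynomials $\ell_e(x)=\sum_{k=0}^da_{e,k}x^k$ with $a_{e,k}\ge0$. Such a function is non-decreasing and satisfies $\ell_e(\lambda x)\le\lambda^d\ell_e(x)$ for $\lambda\ge1$. Hidden constants depend only on $d$ and $\epsilon$.

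\begin{theorem}\label{poly}
Fix an integer $d\ge1$ and $\epsilon\ge0$. For every $n$ and every $\bm w\in\R_{>0}^n$,
\begin{align*}
{\sf PPoA}_\epsilon({\sf EMAX},\C_{\bm w}^d)\le{\sf MPoA}_\epsilon({\sf EMAX},\C_{\bm w}^d)&=O\big(n^{d/(d+1)}\big),\\
{\sf CPoA}_\epsilon({\sf EMAX},\C_{\bm w}^d)&=O\big(n^{2d/(2d+1)}\big),\\
{\sf CCPoA}_\epsilon({\sf EMAX},\C_{\bm w}^d)&=O(n).
\end{align*}
All four bounds are attained, up to constant factors, by exact equilibria of games with unit weights.
\end{theorem}

The proof has four steps. In the first three we fix a game and an optimum $\opt$, scaled so that $\max_ic_i(\opt)=1$. We write
\[
\rho=1+1/d,\qquad D_i(\s)=c_i(\s_{-i},o_i),\qquad\SUM(\s)=\sum_ic_i(\s)=\sum_en_e(\s)\,\ell_e(n_e(\s)).
\]

\step{1}{A moment bound, and coarse correlated equilibria.}

The bound on the expected total cost below is well known. The later steps also need the bound on the $\rho$-th moments.

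\begin{lemma}\label{moment}
Every $\epsilon$-coarse correlated equilibrium satisfies $\E[\SUM]=O(n)$ and $\sum_i\E[D_i^\rho]=O(n)$. In particular, $\E[\max_ic_i]=O(n)$.
\end{lemma}
\begin{proof}
Fix $\s$ and put $x_e=n_e(\s)$ and $x_e^*=n_e(\opt)$. When $x_e^*>0$, let $t_e=\ell_e(x_e+x_e^*)/\ell_e(x_e^*)$, so that $t_e^{1/d}\le(x_e+x_e^*)/x_e^*$. We have $D_i\le\sum_{e\in o_i}w_i\ell_e(x_e^*)\,t_e$, and the coefficients of the $t_e$ add up to $c_i(\opt)\le1$. Jensen's inequality gives $D_i^\rho\le\sum_{e\in o_i}w_i\ell_e(x_e^*)\,t_e^\rho$. Summing over $i$,
\[
\sum_iD_i^\rho\le\sum_{e:x_e^*>0}x_e^*\ell_e(x_e^*)\,t_e^\rho\le\sum_e(x_e+x_e^*)\,\ell_e(x_e+x_e^*)\le2^d\big(\SUM(\s)+n\big).
\]
Let $z=\E[\SUM]/n$. By (\ref{cce}) and Jensen's inequality,
\[
z\le\frac{1+\epsilon}{n}\sum_i\E[D_i]\le(1+\epsilon)\big(2^d(z+1)\big)^{1/\rho}.
\]
Since $\rho>1$, this forces $z=O(1)$, and both bounds follow.
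\end{proof}

\step{2}{Correlated equilibria.}

\begin{lemma}
Every $\epsilon$-correlated equilibrium satisfies $\E[\max_ic_i]=O(n^{2d/(2d+1)})$.
\end{lemma}
\begin{proof}
Let $\mu_i=\E[c_i\mid\sigma_i]$. The equilibrium condition gives $\mu_i\le(1+\epsilon)\E[D_i\mid\sigma_i]$. Hence $\sum_i\E[\mu_i^\rho]=O(n)$, by Jensen's inequality and Lemma~\ref{moment}.

Fix $\lambda\ge1$. The quantity $w_i\sum_{e\in\sigma_i}\ell_e(w_i)$ depends only on $\sigma_i$ and is at most $c_i$, so it is at most $\mu_i$. Therefore the resources with $n_e(\s)\le\lambda w_i$ contribute at most $\lambda^d\mu_i$ to $c_i$. On the other resources $w_i<n_e(\s)/\lambda$, so they contribute at most $\SUM/\lambda$. Using this for the players with $\mu_i\le\lambda^d$, we get
\[
\max_ic_i\le\lambda^{2d}+\frac{\SUM}{\lambda}+\sum_ic_i\,\mathbf 1[\mu_i>\lambda^d].
\]
The event $\mu_i>\lambda^d$ is determined by $\sigma_i$, so
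\[
\E\big[c_i\mathbf 1[\mu_i>\lambda^d]\big]=\E\big[\mu_i\mathbf 1[\mu_i>\lambda^d]\big]\le\E[\mu_i^\rho]/\lambda.
\]
Thus $\E[\max_ic_i]\le\lambda^{2d}+O(n/\lambda)$. Choose $\lambda=n^{1/(2d+1)}$.
\end{proof}

\step{3}{Mixed equilibria.}

To avoid the logarithmic loss of a union bound, we control all second moments together. The expansion used is the classical one for the variance of a $U$-statistic.

\begin{lemma}\label{second}
Suppose that the strategies $\sigma_i$ are independent, and that $\E[c_i\mid\sigma_i]\le M_i$ almost surely, for constants $M_1,\dots,M_n$. Then $\sum_i\E[c_i^2]\le2^d(d+1)^{d+3}\sum_iM_i^2$.
\end{lemma}
\begin{proof}
For a tuple $(j_0,\dots,j_k)$ of players, with $0\le k\le d$ and repetitions allowed, let
\[
T(j_0,\dots,j_k)=\sum_ea_{e,k}\prod_{l=0}^kw_{j_l}\mathbf 1[e\in\sigma_{j_l}].
\]
Then $c_i$ is the sum of $T$ over the tuples with $j_0=i$. For a set $J$ of players, let $H_J\ge0$ be the sum of $T$ over the tuples whose set of entries is $J$. It depends only on $\s_J=(\sigma_j)_{j\in J}$ and vanishes if $|J|>d+1$. Since $T$ is symmetric, $Z_i=\sum_{J\ni i}H_J$ satisfies
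\[
c_i\le Z_i\le(d+1)c_i.
\]
For $1\le|I|\le d+1$, put $G_I=\sum_{J\supseteq I}\E[H_J\mid\s_I]$. If $J\cap J'=I$, then $H_J$ and $H_{J'}$ are independent given $\s_I$. Grouping the terms of $Z_i^2$ by this intersection yields
\begin{equation}\label{expand}
\E[c_i^2]\le\E[Z_i^2]\le\sum_{I\ni i}\E[G_I^2].
\end{equation}

We next bound $G_I$ pointwise. Let $j$ be a heaviest player of $I$. Put $x_e'=w_j+w(P_e(\s)\setminus I)$ and $c_j'=w_j\sum_{e\in\sigma_j}\ell_e(x_e')$. For $e\in\sigma_j$ we have $x_e'\le n_e(\s)\le(d+1)x_e'$, so $c_j'\le c_j\le(d+1)^dc_j'$. Moreover, $c_j'$ does not depend on the strategies of $I\setminus\{j\}$. By independence,
\[
G_I\le\E[Z_j\mid\s_I]\le(d+1)^{d+1}\E[c_j'\mid\s_I]=(d+1)^{d+1}\E[c_j'\mid\sigma_j]\le(d+1)^{d+1}M_j.
\]
Summing (\ref{expand}) over $i$ therefore gives
\[
\sum_i\E[c_i^2]\le(d+1)\sum_I\E[G_I^2]\le(d+1)^{d+2}\sum_jM_j\sum_{I\ni j}\E[G_I].
\]
Finally, $\sum_{I\ni j}\E[G_I]=\sum_{J\ni j}2^{|J|-1}\E[H_J]\le2^d\,\E[Z_j]\le2^d(d+1)M_j$.
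\end{proof}

In an $\epsilon$-mixed equilibrium, $D_i$ is independent of $\sigma_i$, so Lemma~\ref{second} applies with $M_i=(1+\epsilon)\E[D_i]$. Using $1<\rho\le2$ and Lemma~\ref{moment}, we obtain
\[
\E[\max_ic_i]\le\Big(\sum_i\E[c_i^2]\Big)^{1/2}\le O(1)\Big(\sum_iM_i^2\Big)^{1/2}\le O(1)\Big(\sum_iM_i^\rho\Big)^{1/\rho}=O\big(n^{d/(d+1)}\big).
\]

\step{4}{Lower bounds.}

All weights are now $1$, and all equilibria are exact, hence also $\epsilon$-equilibria. In the first two constructions we take the largest admissible $k$ that uses at most $n$ players. Each remaining player has one private resource of cost $1$ as her only strategy.

For pure and mixed equilibria, we recall the example of \cite{CK05} in a form that we then extend. Let $k\ge2$ and $N=k^d$. One player has a single strategy, made of $N$ resources with latency $x^d/N$. For each of these resources, $k-1$ further players choose between it and a private resource with latency $x^d$. If they all choose the shared resources, they pay $1$ and are in equilibrium, while the first player pays $N$. If they all choose the private ones, everybody pays $1$. There are at most $k^{d+1}$ players, which gives $\Omega(n^{d/(d+1)})$.

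\begin{lemma}
For every even $k\ge2$, some game with at most $3k^{2d+1}$ players has a correlated equilibrium whose social value is at least $k^{2d}/(3\cdot2^d)$ times the optimum.
\end{lemma}
\begin{proof}
Let $N=k^d$. There are three kinds of players.
\begin{itemize}
\item There are $N$ \emph{targets}, each with two strategies. The \emph{short} strategy of target $t\in[N]$ consists of $N$ resources with latency $x^d/N$. Her \emph{long} strategy consists of the resources $(t,g)$, $g\in[N^2]$, with latency $x^d/(2^{d+1}N)$. These $2N$ strategies are pairwise disjoint.
\item Each resource of each short strategy has $k$ \emph{blockers}. A blocker chooses between that resource and a private one with latency $x^d$.
\item For each $g\in[N^2]$ there is a group of $k$ \emph{attackers}, split into pairs. Each pair has its own resources $e_U$, $U\subseteq[N]$, with latency $2^{1-N}x^d$. An attacker of group $g$ has one strategy for each $t\in[N]$. It consists of $(t,g)$ together with $\{e_U:t\in U\}$ if she is the first of her pair, and with $\{e_U:t\notin U\}$ if she is the second.
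\end{itemize}
The number of players is $N+2kN^2\le3k^{2d+1}$. The resources $e_U$ implement a Hadamard code, which forces the two members of a pair to agree on $t$.

Draw $t\in[N]$ uniformly. All attackers play their $t$-th strategy, all targets play long, and all blockers use their shared resource. We check the three kinds of players, using $N\le(k+1)^d\le2^dN$.

A blocker always pays $k^d/N=1$, which is also the cost of her alternative.

An attacker learns $t$ from her recommendation. She pays at most $1/2$ on $(t,g)$. She pays exactly $1$ on the resources $e_U$, since she shares none with her partner. Under any other strategy she would share half of her resources $e_U$, and pay $(1+2^d)/2\ge3/2$ on these resources alone.

A target always receives the same recommendation. With probability $1/N$ she is attacked and pays $N(k+1)^d/2^{d+1}\le N^2/2$. Otherwise she pays $N/2^{d+1}$. Her expected cost is thus at most $N$, while her short strategy would cost $(k+1)^d\ge N$.

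So the distribution is a correlated equilibrium. In every outcome, the attacked target pays at least $N^2/2^{d+1}$. On the other hand, nobody pays more than $3/2$ when the targets play short, the blockers use their private resources and the attackers play their first strategy.
\end{proof}

\begin{lemma}\label{ccelower}
With unit weights, ${\sf CCPoA}_0({\sf EMAX},\C^d_{\bm 1})\ge1+(2^d-1)(n-1)$.
\end{lemma}
\begin{proof}
Let $0<\delta<1/n$, $s=(2^d-1)(n-1)(1-\delta)$ and $H=1+s/(n\delta)$. There are $n$ fast resources with latency $x^d$ and a slow one with latency $Hx^d$. Each player may choose any single resource, so the optimum is $1$. Match the players to the fast resources uniformly at random. Then, independently and with probability $n\delta$, move one uniformly random player to the slow resource.

Each player pays $1+\delta(H-1)=1+s/n$ in expectation. A fixed fast resource is occupied by another player with probability $(n-1)(1-\delta)/n$, so deviating to it also costs $1+s/n$. The slow resource costs at least $H\ge1+s/n$. We thus have a coarse correlated equilibrium, with expected maximum cost $1+n\delta(H-1)=1+s$. Let $\delta\to0$.
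\end{proof}

This completes the proof of Theorem~\ref{poly}.\qed

\medskip
For unweighted affine games, the robust bound of $5/2$ on the total cost \cite{CK05,R15} gives ${\sf CCPoA}_0\le5n/2$. The dual program of Section~\ref{sec-main} determines the value up to an additive constant.

\begin{theorem}\label{affine}
For every $n\ge2$, it holds that $n\le{\sf CCPoA}_0({\sf EMAX},\C^1_{\bm 1})\le n+3/2$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{ccelower}. For the upper bound we apply Theorem~\ref{main}(c) with $\beta={\rm Id}$. Given $\bm q\in\Delta_n$, set
\[
y_{i0}=\frac{1+q_i}2,\qquad y_{ii}=0,\qquad y_{ih}=\frac{q_h}2\ \ (h\in[n]\setminus\{i\}),\qquad\gamma_i=1+\frac{3q_i}2.
\]
Then $\sum_{h=0}^ny_{ih}=1$ for every $i$, and $\sum_i\gamma_i=n+3/2$. It remains to check feasibility.

Fix a type, and draw $h\sim\bm q$ and then $P\sim\pi_h$. Put
\[
X=|P|,\quad Y=|P\setminus\{h\}|,\quad a=\E[Y],\quad b=\E[X],\quad k=|Q|,\quad s=\sum_{i\in Q}q_i\in[0,1].
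\]
We have $g(\theta)=\E[(X-Y)f(X)]$ and $\sum_h\gamma_hb_h(\theta)=(k+3s/2)f(k)$. Moreover,
\[
\sum_i\sum_{h=0}^ny_{ih}\Pr_{P'\sim\pi_h}[i\in P']=\frac{k+s+a}2,
\]
and a player who uses the resource after deviating pays at most $\E[f(X+1)]$ on it. Hence $\sum_{i,h}y_{ih}r_{ih}(\theta)\ge\E[Xf(X)]-\frac{k+s+a}2\,\E[f(X+1)]$, and it suffices to prove
\[
(k+s+a)\,\E[f(X+1)]-2\,\E[Yf(X)]\le(2k+3s)f(k).
\]
By linearity we need only consider $f=1$, where this is immediate, and $f(x)=x$. Since $X-Y\in\{0,1\}$, we have $2XY=X^2+Y^2-X+Y$. For $f(x)=x$ the claim becomes
\begin{equation}\label{goal}
\Lambda:=(k+s)(b+1)+ab+b-\E[X^2]-\E[Y^2]\le2k^2+3ks.
\end{equation}
We use $0\le a\le b\le a+1$, together with $\E[Y^2]\ge\max\{a,a^2\}$ and $\E[X^2]\ge\max\{b,b^2,3b-2\}$. The last two hold because $X$ and $Y$ are integers.

\emph{Case $k=0$.} Here $s=0$. If $b\le1$, then $\Lambda\le a(b-1)\le0$. If $b\ge1$, then $\Lambda\le(b-1)(a-b)\le0$.

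\emph{Case $t:=k+s\ge2$.} From $ab-a^2-b^2\le-3b^2/4$ we get
\[
\Lambda\le t+(t+1)b-\tfrac34b^2\le t+\tfrac13(t+1)^2\le\tfrac54t^2.
\]
This is at most $2k^2+3ks$, both when $k\ge2$ and when $k=s=1$.

\emph{Case $k=1$.} For fixed $X$ and $Y$, both sides of (\ref{goal}) are affine in $s$, and $s=1$ has just been treated. For $s=0$ we have $\Lambda-2=2b+ab-1-\E[X^2]-\E[Y^2]$. If $b\le1$, this is at most $(b-1)(a+1)\le0$. If $b\ge1$, it is at most $1-b+ab-\max\{a,a^2\}$. The latter equals $(1-a)(1-b)\le0$ for $a\le1$, and $(a-1)(b-a-1)\le0$ for $a\ge1$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec-end}

The equality between the pure and the coarse correlated price of anarchy depends on where the expectation is taken. It holds for every function of the expected costs. For the expectation of a monotone homogeneous function of the realized costs, it holds in all classes exactly when that function is concave. For the expected maximum, Nash, correlated and coarse correlated equilibria have three different growth rates, already in unweighted affine games.

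Several questions remain. We do not know whether regularity can be dropped from the equality in Theorem~\ref{main}(c), or whether mixed and correlated equilibria admit similar exact formulations. The leading constants in Theorem~\ref{poly} are open, except in the case of Theorem~\ref{affine}. It would also be interesting to find the growth rates for the expected $L_p$ norm of the costs, which interpolates between the utilitarian and the egalitarian objectives.

\begin{thebibliography}{99}

\bibitem{BGR10} K.~Bhawalkar, M.~Gairing, and T.~Roughgarden. Weighted congestion games: price of anarchy, universal worst-case examples, and tightness. In \emph{Proc.\ ESA}, 2010.

\bibitem{B12} V.~Bil\`o. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. In \emph{Proc.\ WAOA}, 2012.

\bibitem{B14} V.~Bil\`o. On the robustness of the approximate price of anarchy in generalized congestion games. arXiv:1412.0845, 2014.

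\bibitem{BHLR08} A.~Blum, M.~Hajiaghayi, K.~Ligett, and A.~Roth. Regret minimization and the price of total anarchy. In \emph{Proc.\ STOC}, 2008.

\bibitem{BEMR14} M.~Bradonji\'c, G.~Ercal, A.~Meyerson, and A.~Roytman. The price of mediation. \emph{Discrete Mathematics and Theoretical Computer Science}, 16(1):31--60, 2014.

\bibitem{CPM19} R.~Chandan, D.~Paccagnan, and J.~R.~Marden. When smoothness is not enough: toward exact quantification and optimization of the price of anarchy. arXiv:1911.07823, 2019.

\bibitem{CK05} G.~Christodoulou and E.~Koutsoupias. The price of anarchy of finite congestion games. In \emph{Proc.\ STOC}, pages 67--73, 2005.

\bibitem{KP99} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In \emph{Proc.\ STACS}, 1999.

\bibitem{NR10} U.~Nadav and T.~Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. In \emph{Proc.\ WINE}, 2010.

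\bibitem{PGLM26} G.~Piliouras, I.~Gemp, S.~Liu, and L.~Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem{T17} Nguyen Kim Thang. Game efficiency through linear programming duality. arXiv:1708.06499, 2017.

\end{thebibliography}

\end{document}
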